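\documentclass[9pt,shortpaper,twoside,web]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsfonts}

\newtheorem{problem}{Problem}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{rmk}{Remark}
\newtheorem{assumption}{Assumption}

\begin{document}
\title{An elementary proof of the equivalence theorem for multiple sparsity constrained control node scheduling}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper revisits the maximization of the trace of the controllability Gramian under $L^0$ and $\ell^0$ constraints on the schedule of control nodes.
Ikeda, Sakurama, and Kashima showed by Pontryagin's maximum principle that this problem has the same solutions as its convex relaxation, provided that the squared norms of the impulse responses and their pairwise differences are not constant.
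We give a short direct proof under the same hypothesis.
Any schedule that is not binary is improved by one explicit perturbation, whose gain is a weighted variance.
No multiplier, duality theorem, or rearrangement is involved.
The same method proves their equivalence theorem for sparse rebalancing, under their nondegeneracy assumption on the impulse response.
\end{abstract}

\begin{IEEEkeywords}
bang-bang control, convex relaxation, node scheduling, sparse control
\end{IEEEkeywords}

\section{Introduction}\label{sec:introduction}

In a large network, one can usually drive only a few nodes at a time, and each of them only for a limited duration.
The first restriction is an $\ell^0$ constraint and the second is an $L^0$ constraint.
{\em Control node scheduling} asks how to use these resources so that the network becomes as easy to control as possible.
Since a schedule is binary, the problem is not convex, and it is natural to ask when the values $\{0,1\}$ can be relaxed to $[0,1]$ without changing the solutions.

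For the trace of the controllability Gramian and a single $L^0$ constraint, a sufficient condition is given in~\cite{IK18}, and the work~\cite{Ols19} describes the solutions by a rearrangement.
Ikeda, Sakurama, and Kashima~\cite{ISK22} impose an $L^0$ constraint on each input together with an $\ell^0$ constraint, and in this setting the rearrangement formula fails.
Their main result~\cite[Theorem~2]{ISK22} states that the relaxation is exact if the squared norms of the impulse responses and their pairwise differences are not constant.
Its substance is that the relaxed solutions are binary~\cite[Theorem~1]{ISK22}.
To prove this, they add state variables for the integral constraints, apply Pontryagin's maximum principle, compute a limiting normal cone, exclude the abnormal multiplier, and sort the switching functions.
The later work~\cite{OIK22} covers more general controllability metrics by the same steps, with a matrix form of the principle.
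These are the only proofs of the result that we know.

This paper proves both theorems, under the same hypothesis, with none of those steps.
If a schedule is not binary, then some activity can be transferred between two inputs, or between an input and the unused capacity.
We make the transfer proportional to the amount by which its benefit exceeds the average benefit.
The total usage of each input is then unchanged, and the objective increases by a weighted variance.
Apart from basic properties of the integral, we need only the fact that the zeros of a nonzero analytic function are isolated; analyticity is used for the same purpose in~\cite{ISK22}.
The method also proves the second equivalence theorem~\cite[Theorem~4]{ISK22}, which is motivated by mobility networks, under the nondegeneracy assumption made there.

Several ideas in the argument are known.
Perturbing a function where it is fractional, while keeping finitely many integrals fixed, is the device in Lindenstrauss's proof of Lyapunov's convexity theorem~\cite{Lin66}.
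The transfer between two fractional coordinates is the basic move of pipage rounding~\cite{AS04}.
The closest work in method is that of Korman and McCann~\cite{KM13} on optimal transport with capacity constraints.
They show that every optimizer is extreme by a perturbation near a Lebesgue density point, and they deduce uniqueness by taking a midpoint.
We follow this plan, with a perturbation that is global and given in closed form.
The short passage from discreteness to equivalence is the usual one~\cite{NQN16,ISK22}.
Our contribution is thus the proof of discreteness.

The paper is arranged as follows.
Section~\ref{sec:math} fixes notation, and Section~\ref{sec:formulation} recalls the scheduling problem.
Section~\ref{sec:analysis} contains the proof of the main theorem and an example.
Section~\ref{sec:application} treats the rebalancing problem, and Section~\ref{sec:conclusion} concludes.
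Problems and theorems carry the same numbers as in~\cite{ISK22}.

\section{Mathematical Preliminaries}\label{sec:math}

For $a\in\mathbb{R}^m$, let $\|a\|_{\ell^0}$ be the number of its nonzero components, let $\|a\|_{\ell^1}\triangleq\sum_j|a_j|$, and let $\|a\|$ be its Euclidean norm.
We write $e_1,\dots,e_m$ for the standard basis of $\mathbb{R}^m$, and we put $e_0\triangleq0$.
For an integer $\beta\in\{1,\dots,m-1\}$, define the convex set
\[
	\mathbb{V}\triangleq\Bigl\{a\in[0,1]^m:\ \sum_{j=1}^m a_j\leq\beta\Bigr\}.
\]

Fix $T>0$.
All functions on $[0,T]$ are measurable, and two functions that agree almost everywhere (a.e.) are identified.
Uniqueness and equality of solution sets are understood in this sense.
For a scalar or vector function $v$, put
\[
	\|v\|_{L^0}\triangleq\int_0^T\|v(t)\|_{\ell^0}\,dt,\qquad
	\|v\|_{L^1}\triangleq\int_0^T\|v(t)\|_{\ell^1}\,dt.
\]
We call $v:[0,T]\to\mathbb{R}^m$ {\em binary} if $v(t)\in\{0,1\}^m$ a.e.

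\section{Problem Formulation}\label{sec:formulation}

\subsection{System Description}

The network is described by
\[
	\dot x(t)=Ax(t)+BV(t)u(t),\qquad 0\leq t\leq T,
\]
with $A\in\mathbb{R}^{n\times n}$ and $B=[b_1,\dots,b_m]\in\mathbb{R}^{n\times m}$.
Here $V(t)$ is the diagonal matrix with diagonal $v(t)\in\{0,1\}^m$.
The function $v$ is the {\em schedule}, and the $j$-th input is available when $v_j(t)=1$.

\subsection{Main Problem}

\begin{problem}\label{prob:L0}
For given $A$, $B$, $T$, $\beta$, and $\alpha_1,\dots,\alpha_m\in(0,T]$,
\begin{equation*}
\begin{aligned}
	&\underset{v}{\text{maximize}}
	&& J(v)\triangleq\mathrm{Tr}\int_0^T e^{At}BV(t)V(t)^\top B^\top e^{A^\top t}dt\\
	&\text{subject to}
	&& v(t)\in\{0,1\}^m,\quad \|v(t)\|_{\ell^0}\leq\beta\quad\forall t,\\
	&&& \|v_j\|_{L^0}\leq\alpha_j\quad\forall j.
\end{aligned}
\end{equation*}
\end{problem}

The squared norms of the impulse responses,
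\begin{equation}\label{eq:f}
	f_j(t)\triangleq\|e^{At}b_j\|^2,\qquad j=1,\dots,m,
\end{equation}
are analytic on $\mathbb{R}$.
Expanding the trace gives $J(v)=\int_0^T\sum_j f_jv_j^2\,dt$.
Hence, on binary schedules, $J$ agrees with the linear functional
\[
	J_1(v)\triangleq\int_0^T\sum_{j=1}^m f_j(t)v_j(t)\,dt.
\]

\section{Analysis}\label{sec:analysis}

Replacing $\{0,1\}$, $\ell^0$, and $L^0$ by $[0,1]$, $\ell^1$, and $L^1$ gives the relaxation studied in~\cite{ISK22}.

\begin{problem}\label{prob:L1}
For the data of Problem~\ref{prob:L0},
\begin{equation*}
\begin{aligned}
	&\underset{v}{\text{maximize}} && J_1(v)\\
	&\text{subject to} && v(t)\in\mathbb{V}\quad\forall t,\qquad
	\int_0^T v_j\,dt\leq\alpha_j\quad\forall j.
\end{aligned}
\end{equation*}
\end{problem}

Let $\mathcal{V}_0$ and $\mathcal{V}_1$ be the feasible sets of Problems~\ref{prob:L0} and~\ref{prob:L1}, and let $\mathcal{V}_0^\ast$ and $\mathcal{V}_1^\ast$ be their sets of optimal solutions.
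The set $\mathcal{V}_0$ consists exactly of the binary elements of $\mathcal{V}_1$.

We first observe that a function which is not binary has room to move both ways along a fixed direction.

\begin{lemma}\label{lem:room}
Suppose that $v:[0,T]\to\mathbb{V}$ is not binary.
Then there are indices $0\leq i<j\leq m$ and a function $w:[0,T]\to[0,1]$, positive on a set of positive measure, such that
\begin{equation}\label{eq:room}
	v(t)+s(e_j-e_i)\in\mathbb{V}\quad\text{whenever } |s|\leq w(t).
\end{equation}
\end{lemma}
\begin{IEEEproof}
Define the slacks $r_0\triangleq\beta-\sum_k v_k$ and $r_k\triangleq\min\{v_k,1-v_k\}$ for $k=1,\dots,m$.
For every pair $i<j$, the function $w\triangleq\min\{r_i,r_j\}$ satisfies~\eqref{eq:room}: the components stay in $[0,1]$, and their sum is unchanged if $i\geq1$ and changes by at most $r_0(t)$ if $i=0$.

The numbers $r_0(t),v_1(t),\dots,v_m(t)$ add up to the integer $\beta$.
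So if $v(t)\notin\{0,1\}^m$, at least two of them are not integers, and the two corresponding slacks are positive.
As there are finitely many pairs, one pair has $w>0$ on a set of positive measure.
\end{IEEEproof}

\begin{theorem}[discreteness]\label{thm:discrete}
Suppose that none of the functions $f_j$ and $f_j-f_i$, $i\neq j$, obtained from~\eqref{eq:f} is constant on $[0,T]$.
Then every solution of Problem~\ref{prob:L1} is binary, and any two solutions coincide.
\end{theorem}
\begin{IEEEproof}
Suppose that $v\in\mathcal{V}_1$ is not binary, and take $i,j,w$ from Lemma~\ref{lem:room}.
With $f_0\triangleq0$, put $g\triangleq f_j-f_i-c$, where the constant $c$ is chosen so that
\begin{equation}\label{eq:mean}
	\int_0^T wg\,dt=0.
\end{equation}
Take $\varepsilon>0$ with $\varepsilon|g|\leq1$ on $[0,T]$, and define
\begin{equation}\label{eq:perturb}
	\tilde v\triangleq v+\varepsilon wg\,(e_j-e_i).
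\end{equation}
This function has values in $\mathbb{V}$ by~\eqref{eq:room}, and it has the same integral as $v$ by~\eqref{eq:mean}.
Thus $\tilde v\in\mathcal{V}_1$.
Since $g$ is analytic and not constant, it has only finitely many zeros in $[0,T]$, and therefore
\[
	J_1(\tilde v)-J_1(v)
	=\varepsilon\int_0^T wg\,(g+c)\,dt
	=\varepsilon\int_0^T wg^2\,dt>0.
\]
Hence $v$ is not optimal.

If $v$ and $v'$ are solutions, then so is $(v+v')/2$, because $\mathcal{V}_1$ is convex and $J_1$ is linear.
All three are binary, which forces $v=v'$ a.e.
\end{IEEEproof}

The main theorem now follows.

\begin{theorem}[equivalence]\label{thm:equiv}
Under the hypothesis of Theorem~\ref{thm:discrete}, if $\mathcal{V}_1^\ast$ is not empty, then $\mathcal{V}_0^\ast=\mathcal{V}_1^\ast$.
\end{theorem}
\begin{IEEEproof}
Theorem~\ref{thm:discrete} gives $\emptyset\neq\mathcal{V}_1^\ast\subset\mathcal{V}_0\subset\mathcal{V}_1$.
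Hence $J_1$ has the same maximum, and the same maximizers, on $\mathcal{V}_0$ as on $\mathcal{V}_1$.
Finally, $J=J_1$ on $\mathcal{V}_0$.
\end{IEEEproof}

The condition $\mathcal{V}_1^\ast\neq\emptyset$ always holds.
This is stated without proof in~\cite{ISK22}.
It is not used above, but we record the standard argument for completeness.

\begin{proposition}[existence]\label{prop:existence}
Problem~\ref{prob:L1} has a solution.
\end{proposition}
\begin{IEEEproof}
The set $\mathcal{V}_1$ contains $0$, and it is convex and bounded in $L^2([0,T];\mathbb{R}^m)$.
It is also closed, since convergence in $L^2$ implies convergence of the integrals and a.e.\ convergence of a subsequence.
A bounded closed convex subset of a Hilbert space is weakly compact~\cite[Chapter~3]{Bre11}.
Hence the continuous linear functional $J_1$ attains its maximum on $\mathcal{V}_1$.
\end{IEEEproof}

\begin{rmk}
One could shorten the proof in~\cite{ISK22} by using Lagrange duality in place of the maximum principle.
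That route still has to establish the existence of multipliers and then analyze the pointwise maximization over $\mathbb{V}$, whereas~\eqref{eq:perturb} requires neither.
Multipliers do give additional information, namely the threshold rule found within the proof of~\cite[Theorem~1]{ISK22}.
This rule is not part of the theorems, and we do not derive it.
\end{rmk}

\subsection{Example}

Let $T=\beta=1$, $\alpha_1=\alpha_2=1/2$, and
\[
	A=\begin{bmatrix}0&1\\0&0\end{bmatrix},\qquad
	B=\begin{bmatrix}0&1\\1&1\end{bmatrix}.
\]
Then $f_1(t)=1+t^2$ and $f_2(t)-f_1(t)=1+2t$.
For the constant schedule $v=[1/2,1/2]^\top$, we have $(i,j)=(1,2)$, $w=1/2$, and $g(t)=2t-1$.
With $\varepsilon=1$, formula~\eqref{eq:perturb} gives $\tilde v(t)=[1-t,\,t]^\top$.
Each input is still used for a total of $1/2$, and the objective increases by $\frac12\int_0^1(2t-1)^2dt=1/6$.
The new schedule is not binary either; the proof only needs it to be better.

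If $b_2$ is replaced by $b_1$, then $f_1=f_2$ and $J_1\leq\int_0^1f_1\,dt$ on $\mathcal{V}_1$, with equality at $[1/2,1/2]^\top$.
So the hypothesis on the differences cannot be omitted.

\section{Application to Rebalancing of Mobility Networks}\label{sec:application}

\subsection{Problem Formulation}

In~\cite{ISK22}, the rebalancing of shared vehicles leads to the task of steering a general linear system $\dot x(t)=A(t)x(t)+B(t)u(t)$ from $x(0)=x_0$ to $x(T)=x_d$ by a sparse nonnegative input.
We take $A(t)\in\mathbb{R}^{n\times n}$ and $B(t)\in\mathbb{R}^{n\times m}$ to be bounded; integrable coefficients are covered in Remark~\ref{rmk:integrable}.
Let $\Phi$ be the state-transition matrix of $A(t)$, and put
\[
	G(t)\triangleq\Phi(T,t)B(t),\qquad z\triangleq x_d-\Phi(T,0)x_0.
\]
By variation of constants, the terminal condition reads
\begin{equation}\label{eq:terminal}
	\int_0^T G(t)u(t)\,dt=z.
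\end{equation}

\begin{problem}\label{prob:mobility}
Minimize $\|u\|_{L^0}$ subject to~\eqref{eq:terminal} and to $u(t)\in[0,1]^m$, $\|u(t)\|_{\ell^0}\leq\beta$ for all $t$.
\end{problem}

\subsection{Analysis}

The corresponding relaxation is the following.

\begin{problem}\label{prob:convex}
Minimize $\|u\|_{L^1}$ subject to~\eqref{eq:terminal} and to $u(t)\in\mathbb{V}$ for all $t$.
\end{problem}

Let $\mathcal{U}_0$ and $\mathcal{U}_1$ be the feasible sets of these two problems, and let $\mathcal{U}_0^\ast$ and $\mathcal{U}_1^\ast$ be their sets of solutions.
On $\mathcal{U}_1$, the cost equals the linear functional $\int_0^T\sum_j u_j\,dt$.
In particular, the proof of Proposition~\ref{prop:existence} shows that $\mathcal{U}_1^\ast\neq\emptyset$ whenever $\mathcal{U}_1\neq\emptyset$.
We use the same assumption as~\cite{ISK22}.

\begin{assumption}\label{ass:mobility}
For each nonzero $\rho\in\mathbb{R}^n$ and all distinct $i,j\in\{1,\dots,m\}$, we have
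\[
	\rho^\top G(t)e_j\notin\{0,1\}\quad\text{and}\quad
	\rho^\top G(t)(e_j-e_i)\neq0\quad\text{a.e.}
\]
\end{assumption}

\begin{theorem}\label{thm:discrete_mobility}
If Assumption~\ref{ass:mobility} holds, then every solution of Problem~\ref{prob:convex} is binary, and any two solutions coincide.
\end{theorem}
\begin{IEEEproof}
Suppose that $u\in\mathcal{U}_1$ is not binary, so that $\|u\|_{L^1}>0$.
Take $i,j,w$ from Lemma~\ref{lem:room}, and put $g\triangleq G(e_j-e_i)$.
By Assumption~\ref{ass:mobility}, $\rho^\top g\neq0$ a.e.\ for each $\rho\neq0$.
Hence the weighted Gramian $W\triangleq\int_0^T wgg^\top dt$ is positive definite.
In each case below we define a bounded function $h$ and take $\varepsilon>0$ with $\varepsilon|h|\leq1$.

{\em Case $i=0$.}
Put $\rho\triangleq W^{-1}\int_0^T wg\,dt$ and $h\triangleq1-g^\top\rho$, so that $\int_0^T whg\,dt=0$.
Together with~\eqref{eq:room}, this shows that $\tilde u\triangleq u-\varepsilon wh\,e_j$ belongs to $\mathcal{U}_1$.
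We have $h\neq0$ a.e., by Assumption~\ref{ass:mobility} if $\rho\neq0$ and because $h=1$ otherwise.
Thus
\begin{align*}
	\|u\|_{L^1}-\|\tilde u\|_{L^1}
	&=\varepsilon\int_0^T wh\,(h+g^\top\rho)\,dt\\
	&=\varepsilon\int_0^T wh^2\,dt>0.
\end{align*}

{\em Case $i\geq1$.}
A transfer between two inputs costs nothing, so we use it to overshoot the target and then scale down.
Put $h\triangleq g^\top W^{-1}z$, the usual Gramian steering formula, so that $\int_0^T whg\,dt=z$.
Then
\[
	\tilde u\triangleq\frac{u+\varepsilon wh\,(e_j-e_i)}{1+\varepsilon}
\]
satisfies~\eqref{eq:terminal}.
The numerator has values in $\mathbb{V}$ by~\eqref{eq:room}, and hence so does $\tilde u$.
Moreover, $\|\tilde u\|_{L^1}=\|u\|_{L^1}/(1+\varepsilon)<\|u\|_{L^1}$.

In both cases $u$ is not optimal.
The midpoint of two solutions is again a solution, so uniqueness follows as in Theorem~\ref{thm:discrete}.
\end{IEEEproof}

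\begin{theorem}\label{thm:equiv_mobility}
If Assumption~\ref{ass:mobility} holds and $\mathcal{U}_1^\ast$ is not empty, then $\mathcal{U}_0^\ast=\mathcal{U}_1^\ast$.
\end{theorem}
\begin{IEEEproof}
Let $\hat u\in\mathcal{U}_1^\ast$.
It is binary by Theorem~\ref{thm:discrete_mobility}, so $\hat u\in\mathcal{U}_0$.
Since $\|a\|_{\ell^1}\leq\|a\|_{\ell^0}$ on $[0,1]^m$, every $u\in\mathcal{U}_0$ lies in $\mathcal{U}_1$ and satisfies
\[
	\|\hat u\|_{L^0}=\|\hat u\|_{L^1}\leq\|u\|_{L^1}\leq\|u\|_{L^0}.
\]
Hence $\hat u\in\mathcal{U}_0^\ast$.
If $u\in\mathcal{U}_0^\ast$, then equality holds throughout, and so $u\in\mathcal{U}_1^\ast$.
\end{IEEEproof}

\begin{rmk}\label{rmk:integrable}
If $A(t)$ and $B(t)$ are only integrable, then $g$ is integrable, and we use $w/(1+\|g\|)$ instead of $w$ in the formulas in the proof of Theorem~\ref{thm:discrete_mobility}.
All the integrals remain finite.
The function $h/(1+\|g\|)$ is bounded, so~\eqref{eq:room} applies for small $\varepsilon$, and the rest is unchanged.
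\end{rmk}

\begin{rmk}
The particular vehicle model in~\cite{ISK22} conserves the total number of vehicles.
For that model, $\rho=[1,\dots,1]^\top$ gives $\rho^\top G\equiv0$, so Assumption~\ref{ass:mobility} does not hold literally.
This obstruction can be removed.
If the columns of $G(t)$ lie in a fixed subspace $X$, then feasibility forces $z\in X$, and~\eqref{eq:terminal} can be written in an orthonormal basis of $X$.
The proofs above use the system only through~\eqref{eq:terminal}, so the assumption is then needed only for nonzero $\rho\in X$.
This weaker condition still has to be checked for a given network.
\end{rmk}

\section{Conclusion}\label{sec:conclusion}

This paper has given elementary proofs of the discreteness, uniqueness, and equivalence theorems of~\cite{ISK22} under their original hypotheses.
The integrality of $\beta$ provides a direction in which a fractional schedule can move, and the nonconstancy hypothesis makes the move~\eqref{eq:perturb} a strict improvement.
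For the rebalancing problem, a weighted Gramian takes the place of the weighted mean.

\end{document}
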